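\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Federated Convex Optimization under Heavy-Tailed Noise in Nondual Geometries: The Optimal Number of Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ agents that minimize the average of arbitrarily different Lipschitz convex functions in $R$ communication rounds, using stochastic subgradients that may have infinite variance. The classical error bound for this problem is of order $1/R$, and it is optimal on the Euclidean ball. We show that the optimal rate is polynomially faster when the domain is bounded in a stronger norm than the one that measures the Lipschitz constant. For $1\le a<q<\infty$, on the unit ball of $\ell_a^n$ with objectives that are $G$-Lipschitz in $\ell_q$, the high-dimensional minimax error is $\Theta(GR^{-1-1/a+1/q})$. The constants depend only on $a$ and $q$, and there are no logarithmic factors. On the probability simplex with subgradients bounded in the Euclidean norm, the rate is $\Theta(GR^{-3/2})$. The upper bound holds with high probability, with a number of local steps polynomial in $R$ and $\log n$. The lower bound holds for all randomized methods with unrestricted messages.
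\end{abstract}

\begin{IEEEkeywords}
Federated optimization, communication complexity, heavy-tailed noise, non-Euclidean geometry, martingale inequalities, minimax rates
\end{IEEEkeywords}

\section{Introduction}

In federated optimization, agents work on their own objectives and occasionally exchange information through a server. An exchange usually costs much more than a local step, so a basic question is how small the error can be after $R$ exchanges. Sharp answers are known for several Euclidean problem classes \cite{as15,wbss21,patel24}. A separate line of work designs federated methods that tolerate heavy-tailed gradient noise \cite{yql22,lzl25}.

Yu, Liao, Yuan, Ho and Zhou \cite{yu25} brought the geometry of the domain into this second line. Their clipped federated mirror descent has error $O(T^{(1-p)/(2p)}\log^\gamma T)$ after $T$ steps, with high probability, when the noise has a $p$th moment. The communication period is constant, so the bound is at best of order $R^{-1/4}$, up to logarithms. Their main non-Euclidean example has an unusual feature. The domain is the probability simplex, an $\ell_1$ object, while gradients and noise are measured in $\ell_2$. Such a pairing is called \emph{nondual}. This paper determines how much communication a nondual geometry saves.

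For sequential optimization, the effect of nonduality was raised by Guzm\'an \cite{guz15} and has recently been studied through sequential fat-shattering dimensions \cite{bgmm26}. Lower bounds for parallel queries are given in \cite{dg18}. These works do not allow adaptive local steps within a round. With one oracle call per round, the classical hard functions of \cite{ny83} rule out an error below order $R^{-1/a}$ on a high-dimensional $\ell_a$ ball. With local steps, the methods of Lan, Lee and Zhou \cite{llz17} and Scaman et al.\ \cite{scaman18} attain $O(1/R)$ for objectives that are Lipschitz in the Euclidean norm. This matches the lower bound of Arjevani and Shamir \cite{as15} on the Euclidean ball. To our knowledge, $1/R$ is also the best rate stated in the literature for the simplex.

Our contributions are the following. Let $1\le a<q<\infty$ and $s=1/a-1/q$.
\begin{itemize}
\item On every closed convex subset of the unit $\ell_a$ ball, for local objectives that are $G$-Lipschitz in $\ell_q$, we give a method with error $O(GR^{-1-s})$ with high probability under heavy-tailed noise (Theorem~\ref{upper}). No similarity between the agents is assumed. The constant is independent of the dimension, the number of agents and the noise. In the simplex setting of \cite[Theorem~4]{yu25}, accuracy $\eps$ takes $O((G/\eps)^{2/3})$ rounds.
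\item We prove a matching lower bound in high dimension, on the ball and on the simplex (Theorem~\ref{lower}). This fixes the minimax error up to constants for all these pairs $(a,q)$.
\item For an arbitrary pair of norms, we obtain a bound in which a Gelfand width of the domain takes the place of its diameter (Theorem~\ref{general}).
\end{itemize}
These results concern oracle calls and rounds. The method performs finite but very large searches, and we do not claim that it is computationally efficient.

The method eliminates candidate certificates that the current output is suboptimal. It lowers a rank of the surviving set in each round, in the spirit of Littlestone's algorithm \cite{lit88}. Its local steps are entropic Bregman projections, as in totally corrective boosting \cite{wlr06}. The rank is defined through martingales, following the viewpoint of \cite{aar05,rst15}. The main new step is Proposition~\ref{key}. Roughly speaking, it shows that the part of a martingale increment that can be predicted from \emph{later} increments is no obstacle to progress. This removes about $R$ large coordinates from the problem, and what remains has $\ell_q$ norm of order $R^{-s}$.

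\noindent\textbf{Notation:} We write $[m]=\{1,\dots,m\}$, $[x]_j$ for a coordinate of $x$, and $q'=q/(q-1)$. The dual of a norm $\|\cdot\|$ on $\R^n$ is $\|\cdot\|_*$. The letter $C$ denotes a constant whose value may change. It depends only on its subscripts, or on $a,q,p$ if it has none.

\section{Problem setting}

The agents and the server wish to solve
\begin{equation}\label{problem}
\min_{x\in\X}\ f(x)=\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
Here $\X$ is a nonempty closed convex subset of the unit ball of a norm $\|\cdot\|$ on $\R^n$. Only agent $i$ has access to $f_i$. Let $x^*$ be a minimizer.

\begin{ass}\label{lip}
Each $f_i$ is convex and has, at every $x\in\X$, a subgradient $\nabla f_i(x)$ with $\|\nabla f_i(x)\|_*\le G$.
\end{ass}

\begin{ass}\label{noise}
A query of agent $i$ at $x\in\X$ returns $\widehat\nabla f_i(x)$. Conditionally on all that the agent has seen,
\[
\E\,\widehat\nabla f_i(x)=\nabla f_i(x),\qquad \E\|\widehat\nabla f_i(x)-\nabla f_i(x)\|_*^p\le\sigma^p ,
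\]
where $p\in(1,2]$. The noises of different agents need not be independent.
\end{ass}

\begin{ass}\label{geom}
For some $1\le a<q<\infty$, the norm is $\|\cdot\|_q$ and $\|x\|_a\le1$ on $\X$. We put $s=1/a-1/q$.
\end{ass}

An \emph{$(R,P)$-method} has $R$ rounds. In each round, every agent makes at most $P$ adaptive queries and sends a message to the server, which then replies. After the last round the server outputs $\hat x\in\X$. Messages, computation and shared randomness are unrestricted. This is the intermittent communication model of \cite{wbss21,patel24}, and it contains the method of \cite{yu25}.

We use Burkholder's square function inequalities \cite[Theorems 3.1 and 3.2]{bur73}.

\begin{lem}\label{burk}
Let $N_0,\dots,N_T$ be a real martingale and $S=(\sum_{t=1}^T(N_t-N_{t-1})^2)^{1/2}$. Then $\lambda\Prob(S>\lambda)\le3\E|N_T|$ for all $\lambda>0$. For $1<b<\infty$, $\E S^b\le C_b\E|N_T|^b$.
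\end{lem}

\section{The main algorithm and convergence analysis}

We first build the algorithm and reduce its analysis to a statement about martingales. We then prove that statement and derive the rates. By scaling, we take $G=1$ except in the statements of the theorems. Fix $x_0\in\X$ and $0<\eps\le1/2$. Put $F_i=f_i-f_i(x_0)$ and $F=\frac1m\sum_iF_i$, so that $|F_i|\le2$ on $\X$.

A \emph{probe} of agent $i$ is a triple $(x,\phi,g)$ with $x\in\X$, $|\phi|\le2$ and $\|g\|_*\le1$. It is \emph{accurate} if
\[
|\phi-F_i(x)|\le\eps\quad\text{and}\quad\|g-\nabla f_i(x)\|_*\le\eps .
\]
The noise enters only through the next lemma, an instance of the median-of-means method \cite{ny83,hs16}.

\begin{lem}\label{probe}
Let Assumptions \ref{lip}--\ref{geom} hold and $0<\delta_0\le1/2$. At any $x\in\X$, an agent can compute a probe that is accurate with conditional probability at least $1-\delta_0$, using at most $C((1+\sigma)/\eps)^{\max\{p',q\}}\log(1/\delta_0)$ queries.
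\end{lem}

\begin{proof}
Let $p_0=\min\{p,q'\}$, so $p_0'=\max\{p',q\}$. Martingale differences $d_t$ in $\ell_{q'}$ satisfy $\E\|\sum_td_t\|_{q'}^{p_0}\le C\sum_t\E\|d_t\|_{q'}^{p_0}$ \cite{pis75}. Hence the mean of $C((1+\sigma)/\eps)^{p_0'}$ answers at $x$ is within $\eps/6$ of $\nabla f_i(x)$ with conditional probability at least $3/4$.

Form $O(\log(1/\delta_0))$ such means. By Azuma's inequality, more than half of them are within $\eps/6$ of $\nabla f_i(x)$, except with probability $\delta_0/2$. Select a mean that is within $\eps/3$ of more than half of the means, or any mean if there is none. On the event just described, its error is at most $\eps/2$. Clipping it to norm at most one gives $g$ and at most doubles the error.

For $\phi$, apply the same procedure to the scalar samples $\ip{\widehat\nabla f_i(x_0+t(x-x_0))}{x-x_0}$, with $t$ uniform in $[0,1]$, and clip to $[-2,2]$. These samples have mean $F_i(x)$ and centered $p$th moment at most $(2\sigma+4)^p$.
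\end{proof}

Next we define the objects to be eliminated. Let $\mathcal N\subset\X$ be a finite $\eps$-net in $\|\cdot\|$, and let $\Theta=\eps\mathbb Z\cap[-4,4]$. Among the affine functions $\ip v\cdot+c$ with $\|v\|_*\le1$ and $|c|\le5$, choose a finite $\eps$-net $\mathcal B$ for the supremum norm on $\X$. Put $H=\log(|\mathcal N||\Theta||\mathcal B|)$.

For a level $\tau\in\Theta$, let $\Omega_\tau$ be the set of tuples
\[
\omega=(u,\theta_1,\dots,\theta_m,b_1,\dots,b_m)\in\mathcal N\times\Theta^m\times\mathcal B^m
\]
such that
\begin{equation}\label{witness}
\frac1m\sum_i\theta_i\le\tau,\qquad \frac1m\sum_ib_i(x)\ge\tau+4\eps\quad\text{for all }x\in\X .
\end{equation}
We call these tuples \emph{witnesses}. A probe $(x,\phi,g)$ of agent $i$ \emph{refutes} $\omega$ if
\begin{equation}\label{refute}
b_i(x)>\phi\qquad\text{or}\qquad\phi+\ip g{u-x}>\theta_i .
\end{equation}
Thus a witness asserts that $u$ has value at most $\tau$, and that the probes certify no point of value below $\tau+4\eps$.

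Put $\eta=\eps^2/40$. A probability measure $\nu$ on $\Omega_\tau$ is \emph{$i$-stable} if
\begin{equation}\label{stable}
\sum_{\omega,\omega'}\nu(\omega)\nu(\omega')\,w(\omega)w'(\omega')\,\big(b_i'(u)-\theta_i\big)\le\eta
\qquad\text{for all }w,w':\Omega_\tau\to[0,1].
\end{equation}
Here $u,\theta_i$ are components of $\omega$, and $b_i'$ is a component of $\omega'$. We will see that agent $i$ can refute a definite fraction of any measure that is not $i$-stable.

A \emph{chain of length $j$} in a set $V\subset\Omega_\tau$ consists of a random element $\omega$ of $V$ on a finite probability space, and $\sigma$-algebras
\[
\F_{r-1}\subset\G_{i,r}\subset\F_r\qquad(i\in[m],\ r\in[j]),
\]
with $\F_0$ trivial. We require that the conditional law of $\omega$ on every atom of $\G_{i,r}$ be $i$-stable. A set carries a chain of length $0$ exactly when it is nonempty. We call $\eps$ \emph{admissible} if no $\Omega_\tau$ carries a chain of length $R$.

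The next lemma tells the server how to divide the work.

\begin{lem}\label{assign}
Suppose that $V\subset\Omega_\tau$ carries no chain of length $j\ge1$. Let $\cS$ be the family of subsets of $V$ that carry a chain of length $j-1$. For each $W\in\cS$ fix such a chain, and let $\nu_W$ be the law of its random witness. Then $\cS$ can be partitioned into $\cS_1,\dots,\cS_m$ so that no mixture of $\{\nu_W:W\in\cS_i\}$ is $i$-stable.
\end{lem}

\begin{proof}
For a probability vector $\pi$ on $\cS$, put $\nu_\pi=\sum_W\pi_W\nu_W$. Let $K_i$ be the convex hull of the compact set $\{\pi:\nu_\pi\text{ is $i$-stable}\}$.

We claim that $\bigcap_iK_i=\emptyset$. Otherwise take $\pi$ in the intersection. For each $i$ write $\pi=\sum_k\alpha_{ik}\pi^{ik}$ as a finite convex combination in which every $\nu_{\pi^{ik}}$ is $i$-stable. Draw $W$ from $\pi$. Given $W$, draw independent labels $k_1,\dots,k_m$ with
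\[
\Prob(k_i=k\mid W)=\alpha_{ik}\pi^{ik}_W/\pi_W ,
\]
and run the chain of $W$ independently of the labels. Given $k_i=k$, the witness has law $\nu_{\pi^{ik}}$. Set $\G_{i,1}=\sigma(k_i)$ and $\F_1=\sigma(W,k_1,\dots,k_m)$. For the later $\sigma$-algebras take those of the chain of $W$, joined with $\F_1$. This is a chain of length $j$ in $V$, a contradiction.

If some $K_i$ is empty, put all of $\cS$ in $\cS_i$. Otherwise separate the compact convex set $\prod_iK_i$ strictly from the diagonal subspace of $(\R^{\cS})^m$. This gives $\zeta_i\in\R^{\cS}$ with $\sum_i\zeta_i=0$ and $\sum_ic_i>0$, where $c_i=\min_{\pi\in K_i}\ip{\zeta_i}\pi$. For each $W$ there is therefore an $i$ with $\zeta_i(W)<c_i$, and we put $W$ in that $\cS_i$. Every $\pi$ supported on $\cS_i$ has $\ip{\zeta_i}\pi<c_i$, so it lies outside $K_i$.
\end{proof}

\begin{algorithm}[htbp]
\caption{Federated Witness Elimination}\label{alg}
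\textbf{Initialization:} Choose an admissible $\eps$, and set $V_\tau=\Omega_\tau$ for $\tau\in\Theta$. Each agent begins the first round with a probe at $x_0$.

\smallskip
\textbf{Round $r=1,\dots,R$:} Carry out the following steps for all levels $\tau$, with one joint exchange.

(1) The server applies Lemma~\ref{assign} to $V_\tau$ with $j=R-r+1$. It gives $\cS_i$ and the corresponding measures to agent $i$.

(2) While $\cS_i\ne\emptyset$, agent $i$ repeats three operations.

\quad(a) Among the mixtures of $\{\nu_W:W\in\cS_i\}$, choose one, $\nu$, under which $(u,\theta_i,b_i)$ has maximal entropy.

\quad(b) Choose $w,w'$ that violate \eqref{stable}, and make a probe at $x=\E_\nu[wu]/\E_\nu[w]$.

\quad(c) Delete from $\cS_i$ every $W$ that contains a witness refuted by this probe.

(3) The agents upload their probes. The server removes all refuted witnesses from $V_\tau$.

\smallskip
\textbf{Output:} Let $(x_{il},\phi_{il},g_{il})_l$ be all the probes of agent $i$. Return a minimizer $\hat x$ over $\X$ of $\hat F=\frac1m\sum_i\hat F_i$, where
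\[
\hat F_i(x)=\min\Big\{\sum_l\lambda_l\phi_{il}+\Big\|x-\sum_l\lambda_lx_{il}\Big\|\ :\ \lambda_l\ge0,\ \sum_l\lambda_l=1\Big\}.
\]
\end{algorithm}

The first proposition holds whether or not the probes are accurate.

\begin{pro}\label{progress}
If $\eps$ is admissible, Algorithm~\ref{alg} is well defined and refutes every witness. Each agent makes $O(H\eps^{-3})$ probes per round.
\end{pro}

\begin{proof}
Consider one pass through step (2). By Lemma~\ref{assign}, violating weights $w,w'$ exist. Since $x$ is the $w$-weighted mean of $u$, the left side of \eqref{stable} is unchanged if $b_i'(u)-\theta_i$ is replaced by
\[
\big[b_i'(x)-\phi\big]+\big[\phi+\ip g{u-x}-\theta_i\big].
\]
Each bracket is at most $8$. The first is nonpositive unless $\omega'$ is refuted, and the second is nonpositive unless $\omega$ is refuted. The probe therefore refutes a set of $\nu$-measure at least $\eta/16$.

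Let $\mu$ be the law of $(u,\theta_i,b_i)$ in this pass, and $\mu^+$ its law in the next pass, if there is one. The measure $\mu$ maximizes entropy on a convex set that contains $\mu^+$. The Pythagorean inequality for entropic projections \cite{csi75} shows that the entropy drops by at least $\mathrm{KL}(\mu^+\|\mu)$. Refutation by this probe depends only on $(u,\theta_i,b_i)$, so $\mu^+$ is supported on a set of $\mu$-measure at most $1-\eta/16$. Thus $\mathrm{KL}(\mu^+\|\mu)\ge\eta/16$. There are at most $1+16H/\eta$ passes for each of the at most $9/\eps$ levels.

We now show by induction that after round $r$, the set $V_\tau$ carries no chain of length $R-r$. For $r=0$ this is admissibility. If the claim failed after round $r$, the new $V_\tau$ would belong to the family $\cS$ of that round, and hence to some $\cS_i$. Agent $i$ deleted it, so it contains a refuted witness, contrary to step (3). For $r=R$ we obtain $V_\tau=\emptyset$.
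\end{proof}

\begin{pro}\label{cert}
Under Assumption~\ref{lip}, if all probes are accurate and all witnesses are refuted, then $f(\hat x)-f(x^*)<13\eps$.
\end{pro}

\begin{proof}
Each $\hat F_i$ is convex and $1$-Lipschitz on $\R^n$, and $\hat F_i(x_{il})\le\phi_{il}$. On $\X$ it takes values in $[-2,4]$, and accuracy and convexity give $\hat F_i\ge F_i-\eps$. By optimality of $\hat x$, there are $v_i\in\partial\hat F_i(\hat x)$ with $\sum_i\ip{v_i}{x-\hat x}\ge0$ on $\X$.

Put $b_i^0=\hat F_i(\hat x)+\ip{v_i}{\cdot-\hat x}$, and choose $b_i\in\mathcal B$ within $\eps$ of $b_i^0-\eps$. Then $b_i(x_{il})\le\phi_{il}$ for all $l$, and
\[
\frac1m\sum_ib_i\ge\hat F(\hat x)-2\eps\ge F(\hat x)-3\eps\quad\text{on }\X .
\]
Choose $u\in\mathcal N$ within $\eps$ of $x^*$, and let $\theta_i$ be $F_i(u)+3\eps$ rounded up to a multiple of $\eps$. Every accurate probe of agent $i$ satisfies
\[
\phi+\ip g{u-x}\le F_i(x)+\ip{\nabla f_i(x)}{u-x}+3\eps\le\theta_i .
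\]
So no probe satisfies \eqref{refute} for this tuple. Let $\tau$ be $\frac1m\sum_i\theta_i$ rounded up to a multiple of $\eps$. Then $\theta_i,\tau\in\Theta$ and $\tau\le F(x^*)+6\eps$. If $F(\hat x)\ge F(x^*)+13\eps$, the tuple satisfies \eqref{witness} and is an unrefuted witness.
\end{proof}

It remains to find a small admissible $\eps$. We use the classical identities of recursive least squares \cite{bde75,aw01}, with time running backwards. Given $z_1,\dots,z_R\in\R^n$ and \emph{features} $\varphi_1,\dots,\varphi_R$ in some Euclidean space, define
\begin{equation}\label{rls}
M_r=I+\sum_{t>r}\varphi_t\varphi_t^\top,\qquad h_r=\varphi_r^\top M_r^{-1}\varphi_r,\qquad
\alpha_{rt}=\varphi_r^\top M_r^{-1}\varphi_t,\qquad
\rho_r=\frac{z_r-\sum_{t>r}\alpha_{rt}z_t}{\sqrt{1+h_r}} .
\end{equation}

\begin{lem}\label{ridge}
We have $\sum_{t>r}\alpha_{rt}^2\le h_r$ and $\sum_{r=1}^R\log(1+h_r)=\log\det M_0$. For every $\xi\in\R^n$,
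\begin{equation}\label{resid}
\sum_{r=1}^R\ip\xi{\rho_r}^2=\min_\beta\Big\{\|\beta\|_2^2+\sum_{t=1}^R\big(\ip\xi{z_t}-\beta^\top\varphi_t\big)^2\Big\}.
\end{equation}
\end{lem}

\begin{proof}
The first sum equals $\varphi_r^\top M_r^{-1}(M_r-I)M_r^{-1}\varphi_r\le h_r$. The second claim follows from $\det M_{r-1}=(1+h_r)\det M_r$. Let $Q_r(\beta)$ be the expression in braces with the sum restricted to $t>r$. It is a quadratic with Hessian $2M_r$ and minimizer $\beta_r=M_r^{-1}\sum_{t>r}\ip\xi{z_t}\varphi_t$. Adding one square and minimizing gives
\[
\min Q_{r-1}-\min Q_r=\frac{(\ip\xi{z_r}-\beta_r^\top\varphi_r)^2}{1+h_r}=\ip\xi{\rho_r}^2 .
\]
Sum over $r$ and use $\min Q_R=0$.
\end{proof}

The following estimate is the core of the paper. It holds in every norm, and the features may depend on the whole path.

\begin{pro}\label{key}
Consider a chain of length $R$ in $\Omega_\tau$. Put $u_r=\E[u\mid\F_r]$ and $z_r=u_r-u_{r-1}$. Let $\varphi_1,\dots,\varphi_R$ be $\F_R$-measurable features with $\E\log\det M_0\le R/2400$. Then there are random vectors $y_{i,r}$ such that
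\begin{equation}\label{keyineq}
\eps R\le\frac{32}m\sum_{i=1}^m\E\sum_{r=1}^R|\ip{y_{i,r}}{\rho_r}| .
\end{equation}
For each $i$, the sequence $(y_{i,r})_r$ is a fixed subsequence of the increments of a martingale in the unit ball of $\|\cdot\|_*$, with each term multiplied by an indicator.
\end{pro}

\begin{proof}
\emph{Step 1: good rounds.} Define the $\F_r$-measurable event
\[
E_r=\big\{\Prob(h_r\le1/576\mid\F_r)\ge1/2\big\}.
\]
Since $\log(1+1/576)\ge1/577$, Lemma~\ref{ridge} and Markov's inequality give
\begin{equation}\label{good}
\sum_r\Prob(E_r^c)\le2\sum_r\Prob(h_r>1/576)\le1154\,\E\log\det M_0\le R/2 .
\end{equation}
Let $\F'_{r-1}$ and $\G'_{i,r}$ be obtained by adjoining the event $E_r$ to $\F_{r-1}$ and $\G_{i,r}$. Let $v_i$ be the linear part of $b_i$. Define
\[
D_r=\frac{\one_{E_r}}m\sum_i\big(\E[b_i\mid\F'_{r-1}]-\E[b_i\mid\G'_{i,r}]\big),\qquad
y_{i,r}=\one_{E_r}\big(\E[v_i\mid\F'_{r-1}]-\E[v_i\mid\G'_{i,r}]\big).
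\]
For each $i$, the $\sigma$-algebras $\F'_0\subset\G'_{i,1}\subset\F'_1\subset\G'_{i,2}\subset\cdots$ form a filtration. The conditional expectations of $-v_i$ along it show that $(y_{i,r})_r$ has the stated form.

The random affine function $D_r$ is $\F_r$-measurable, and its linear part is $y_r=\frac1m\sum_iy_{i,r}$. Its conditional mean given $\F'_{r-1}$ is zero, so $\E D_r(u_{r-1})=0$. Consequently
\begin{equation}\label{diag}
\E D_r(u)=\E D_r(u_r)=\E\ip{y_r}{z_r}.
\end{equation}

\emph{Step 2: $D_r(u)$ is almost nonnegative.} Fix an atom $A$ of $\G_{i,r}$ with $\pi=\Prob(E_r\mid A)>0$, and let $\bar b=\E[b_i\mid A\cap E_r]$. Apply \eqref{stable} to the law of the witness on $A$, with
\[
w'(\omega')=\Prob(E_r\mid A,\ \omega=\omega'),\qquad w(\omega)=\one\{\bar b(u)>\theta_i\}.
\]
This gives $\pi\,\E[(\bar b(u)-\theta_i)_+\mid A]\le\eta$. Since also $\bar b(u)-\theta_i\le10$,
\[
\E\big[\one_{E_r}(\bar b(u)-\theta_i)_+\mid A\big]\le\min\{\eta/\pi,10\pi\}\le\sqrt{10\eta}=\eps/2 .
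\]
Write $\bar b_{i,r}=\E[b_i\mid\G'_{i,r}]$ and $e_r=\frac1m\sum_i\one_{E_r}(\bar b_{i,r}(u)-\theta_i)_+$. Averaging over atoms and agents gives $\E e_r\le\eps/2$. The second inequality in \eqref{witness} is preserved by conditional expectations. Together with the first, it yields $D_r(u)\ge4\eps\one_{E_r}-e_r$. With $\Sigma=\sum_r\E D_r(u)$, we obtain from \eqref{good} that
\begin{equation}\label{sigma}
\Sigma\ge\tfrac32\eps R,\qquad\sum_r\E|D_r(u)|\le\Sigma+\eps R .
\end{equation}

\emph{Step 3: regression on the future.} Condition on $\F_r$ and put $\kappa_r=\E[|D_r(u)|\mid\F_r]$. The process $(D_r(u_t))_{t\ge r}$ is a real martingale with increments $\ip{y_r}{z_t}$ and $L^1$ norm at most $\kappa_r$. By Lemma~\ref{burk},
\[
\Big(\sum_{t>r}\ip{y_r}{z_t}^2\Big)^{1/2}\le12\kappa_r
\]
with conditional probability at least $3/4$. On $E_r$, this inequality and $h_r\le24^{-2}$ hold together with conditional probability at least $1/4$. When both hold, \eqref{rls}, Lemma~\ref{ridge} and the Cauchy--Schwarz inequality give
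\[
\ip{y_r}{z_r}=\sum_{t>r}\alpha_{rt}\ip{y_r}{z_t}+\sqrt{1+h_r}\,\ip{y_r}{\rho_r}\le\frac{\kappa_r}2+2|\ip{y_r}{\rho_r}| .
\]
The quantity $\ip{y_r}{z_r}-\kappa_r/2$ is $\F_r$-measurable. Hence, on $E_r$,
\[
\ip{y_r}{z_r}\le\frac{\kappa_r}2+8\,\E\big[|\ip{y_r}{\rho_r}|\mid\F_r\big].
\]
Outside $E_r$ this is trivial, because $y_r=0$. Take expectations, sum over $r$, and use \eqref{diag} and \eqref{sigma}:
\[
\Sigma\le\tfrac12(\Sigma+\eps R)+8\,\E\sum_r|\ip{y_r}{\rho_r}| .
\]
Since $\Sigma\ge\frac32\eps R$, the last expectation is at least $\eps R/32$. The triangle inequality gives \eqref{keyineq}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{upper}
Let Assumptions \ref{lip}--\ref{geom} hold. Let $R\ge1$, $0<\delta\le1/2$ and $J=R^{(1+s)(3+1/s)}\log(3nR)$. If
\begin{equation}\label{period}
P\ge CJ\Big(\big(1+\tfrac\sigma G\big)R^{1+s}\Big)^{\max\{p',q\}}\log\frac{mRJ}\delta ,
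\end{equation}
then there is an $(R,P)$-method whose output satisfies, with probability at least $1-\delta$,
\[
f(\hat x)-f(x^*)\le\frac{C_{a,q}\,G}{R^{\,1+1/a-1/q}} .
\]
\end{thm}

\begin{proof}
Suppose that some $\Omega_\tau$ carries a chain of length $R$, and put $S_j=(\sum_r[z_r]_j^2)^{1/2}$. Apply Lemma~\ref{burk} to each coordinate, using the weak inequality if $a=1$ and the moment inequality if $a>1$. Since $\|u_R\|_a\le1$, there is a constant $K_a$ such that
\begin{equation}\label{weak}
\sum_j\Prob(S_j>t)\le K_at^{-a}\qquad(t>0).
\end{equation}
Let $\lambda=(7200K_a/R)^{1/a}$. We use the large coordinates as features:
\[
[\varphi_r]_j=\lambda^{-1}[z_r]_j\one\{S_j>\lambda\}.
\]
Hadamard's determinant inequality and \eqref{weak} give
\[
\E\log\det M_0\le\E\sum_j\one\{S_j>\lambda\}\log\Big(1+\frac{S_j^2}{\lambda^2}\Big)
\le K_a\lambda^{-a}\log2+\int_\lambda^\infty\frac2t\,K_at^{-a}\,dt\le3K_a\lambda^{-a}=\frac R{2400}.
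\]
So Proposition~\ref{key} applies. In \eqref{resid}, let $\xi$ be the $j$th unit vector. Taking $\beta=0$ if $S_j\le\lambda$, and $\beta=\lambda\xi$ otherwise, we get $\sum_r[\rho_r]_j^2\le\min\{S_j,\lambda\}^2$. By \eqref{weak},
\[
\E\sum_j\Big(\sum_r[\rho_r]_j^2\Big)^{q/2}\le\int_0^\lambda qt^{q-1}K_at^{-a}\,dt=\frac{qK_a}{q-a}\lambda^{q-a}.
\]
On the dual side, Lemma~\ref{burk} with exponent $q'\in(1,\infty)$ gives, for every $i$,
\[
\E\sum_j\Big(\sum_r[y_{i,r}]_j^2\Big)^{q'/2}\le C_q .
\]
In \eqref{keyineq}, apply the Cauchy--Schwarz inequality over $r$. Then apply H\"older's inequality over the coordinates and the probability space. The result is
\[
\eps R\le C_{a,q}\lambda^{1-a/q}=KR^{-s},
\]
where $K$ depends only on $a$ and $q$. Thus $\eps=2KR^{-1-s}$ is admissible, provided it is at most $1/2$. If it is larger, any point of $\X$ has error at most $2<4\eps$ and we are done.

Run Algorithm~\ref{alg} with this $\eps$. Deleting the $k$ largest coordinates of a vector in the unit $\ell_a$ ball leaves a vector of $\ell_q$ norm at most $k^{-s}$. The same is true of the unit $\ell_{q'}$ ball in the $\ell_{a'}$ norm, because $1/q'-1/a'=s$. Keeping and rounding $k=O(\eps^{-1/s})$ coordinates shows that the nets can be chosen with $H\le C\eps^{-1/s}\log(n/\eps)$. By Proposition~\ref{progress}, each agent makes at most $CJ$ probes per round. Compute them by Lemma~\ref{probe} with $\delta_0=\delta/(CmRJ)$. Condition \eqref{period} supplies enough queries, and all probes are accurate with probability at least $1-\delta$. Proposition~\ref{cert} then bounds the error by $13\eps$.
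\end{proof}

A different choice of features handles arbitrary norms. Let $\X$ lie in the unit ball of a second norm $\|\cdot\|_\circ\ge\|\cdot\|$. The Gelfand widths of this pair are
\[
c_k=\min_{\operatorname{codim}U\le k}\ \max\{\|x\|:x\in U,\ \|x\|_\circ\le1\},
\]
where $U$ ranges over linear subspaces. For a norm $N$, let $\gamma(N)$ be the supremum of $(\E N(\sum_tg_td_t)^2)^{1/2}$. Here $(d_t)$ are the increments of a finite martingale in the unit ball of $N$, and $(g_t)$ is an independent standard Gaussian sequence. This constant is at most $1$ for a Euclidean norm. It is bounded uniformly over the finite-dimensional subspaces of any Banach space with unconditional martingale differences \cite{hnvw}.

\begin{thm}\label{general}
Let Assumptions \ref{lip} and \ref{noise} hold. For $R,k\ge1$ put
\[
\eps=33\,\gamma(\|\cdot\|_\circ)\,\gamma(\|\cdot\|_*)\,\frac{c_k+e^{-R/(4800k)}}R .
\]
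There is an $(R,P)$-method with error at most $13G\eps$ with probability at least $1-\delta$. For fixed $p$, the period $P$ is polynomial in $n$, $1/\eps$, $\sigma/G$ and $\log(mR/\delta)$.
\end{thm}

\begin{proof}
We may assume $\eps\le1/2$. Suppose that there is a chain of length $R$, and let $Z$ be the matrix with columns $z_r$. Let $U$ attain $c_k$. Let $\Pi$ be the orthogonal projection of $\R^R$ onto $(Z^{-1}U)^\perp$, which has dimension at most $k$. Take the columns of $\sqrt\Lambda\,\Pi$ as features, where $1+\Lambda=e^{R/(2400k)}$. Then $\log\det M_0\le R/2400$, and \eqref{resid} reads
\[
\sum_r\ip\xi{\rho_r}^2=\|(I-\Pi)Z^\top\xi\|_2^2+(1+\Lambda)^{-1}\|\Pi Z^\top\xi\|_2^2 .
\]
Given the path, the Gaussian vector $\sum_rg_r\rho_r$ therefore has the law of $Z(I-\Pi)g+(1+\Lambda)^{-1/2}Z\Pi g$. The first summand lies in $U$. Both $Z(I-\Pi)g$ and $Z\Pi g$ are conditional expectations of $Zg$, so
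\[
\Big(\E\Big\|\sum_rg_r\rho_r\Big\|^2\Big)^{1/2}\le\big(c_k+(1+\Lambda)^{-1/2}\big)\gamma(\|\cdot\|_\circ).
\]
For suitable path-dependent signs,
\[
\sum_r|\ip{y_{i,r}}{\rho_r}|=\E_g\Big\langle\sum_r\pm g_ry_{i,r},\sum_rg_r\rho_r\Big\rangle .
\]
Changing signs and omitting terms do not increase the $L^2$ norm of a Gaussian sum. So the first factor has $L^2$ norm at most $\gamma(\|\cdot\|_*)$. Now \eqref{keyineq} gives $\eps\le\frac{32}{33}\eps$, a contradiction. Hence $\eps$ is admissible, and Propositions \ref{progress} and \ref{cert} apply.

Volume comparison gives nets with $H=O(n\log(1/\eps))$. Every norm on $\R^n$ is within a factor $\sqrt n$ of a Euclidean norm, so the proof of Lemma~\ref{probe} yields probes of polynomial cost.
\end{proof}

\begin{rmk}
Zero features in Proposition~\ref{key} give $\rho_r=z_r$. In the Euclidean norm, \eqref{keyineq} then becomes $\eps\le32/R$, the classical rate. All of the improvement comes from replacing $z_r$ by its residual. The number of agents does not affect the rate because the events $E_r$ and the residuals are common to all agents. The weak inequality in \eqref{weak} is what avoids a factor $\log n$ on the simplex.
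\end{rmk}

\section{A matching lower bound}

We split a path of constraints between two groups of agents, as in \cite{as15,scaman18}. The path runs through randomly placed coordinates, which a query of bounded $\ell_a$ norm is unlikely to find.

\begin{thm}\label{lower}
Let Assumption~\ref{geom} hold, and let $\X$ contain all nonnegative vectors with $\|x\|_a=1$. Let $m\ge2$, $R,P\ge1$ and
\begin{equation}\label{dim}
n\ge8^{a+1}mP(R+1)^{a+4}.
\end{equation}
For every $(R,P)$-method there is an instance that satisfies Assumption~\ref{lip}, has noiseless oracles, and on which, with probability at least $3/4$,
\[
f(\hat x)-f(x^*)\ge\frac G{12}(R+1)^{-1-1/a+1/q}.
\]
\end{thm}

\begin{proof}
Put $L=R+1$, $c=L^{-1/a}$ and $\Delta=c/(4L)$. Take $L$ disjoint blocks of $\lfloor n/L\rfloor$ coordinates, and draw $j_l$ independently and uniformly from block $l$. Write $\xi_0(x)=c$ and $\xi_l(x)=[x]_{j_l}$. Define the links
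\[
\psi_l(x)=\big(\xi_{l-1}(x)-\xi_l(x)-\Delta\big)_+\qquad(l\in[L]),
\]
and let
\[
f_i(x)=\frac G2\big\|(\psi_l(x))_{l\equiv i\ (\mathrm{mod}\ 2)}\big\|_q .
\]
These functions are convex and $G$-Lipschitz in $\ell_q$. The oracle returns the subgradient of least Euclidean norm, which depends only on the function near the query.

The point $c\sum_le_{j_l}$, where $e_j$ is the $j$th unit vector, lies in $\X$. It makes all links vanish, so $f(x^*)=0$. If $|\xi_L(x)|<\Delta/2$, then $\sum_l\psi_l(x)\ge c-\Delta/2-L\Delta\ge c/2$. Each parity class contains at least $m/3$ agents, so in that case
\begin{equation}\label{gap}
f(x)\ge\frac G6\|(\psi_l(x))_{l\in[L]}\|_q\ge\frac G6L^{1/q-1}\frac c2=\frac G{12}L^{-1-s}.
\end{equation}

Fix the random seed of the method. Consider a simulated run in which the oracles of round $r$ omit all links with $l>r$. For a given agent in round $r$, let $l_0\in\{r+1,r+2\}$ have the parity of that agent. Earlier rounds involve only $j_1,\dots,j_{r-1}$, and its present oracle involves only $j_1,\dots,j_{l_0-2}$. Its queries are therefore independent of all $j_l$ with $l\ge l_0-1$. These include all the coordinates in its omitted links. In the same way, the simulated output is independent of $j_L$.

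A point of $\X$ has at most $(2/\Delta)^a=L(8L)^a$ coordinates of magnitude at least $\Delta/2$. An independent $j_l$ is one of them with probability at most $2L^2(8L)^a/n$. There are at most $mPR+1\le mPL$ queries and outputs, each with at most $L$ indices to consider. By \eqref{dim}, the probability that any of these events occurs is at most $1/4$.

If none occurs, every omitted link vanishes near the corresponding query. By induction over the queries, the real run then equals the simulated run, and \eqref{gap} applies to its output. Averaging over the seed and fixing $j_1,\dots,j_L$ finishes the proof.
\end{proof}

\begin{cor}\label{minimax}
Let $1\le a<q<\infty$, $m\ge2$ and $0<\delta\le1/2$. Let $\X$ be the unit ball of $\ell_a^n$, or the probability simplex if $a=1$. Suppose that \eqref{period} and \eqref{dim} hold. The least error that an $(R,P)$-method can guarantee with probability $1-\delta$ under Assumptions \ref{lip}--\ref{geom} is
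\[
\Theta\big(G\,R^{-1-1/a+1/q}\big),
\]
with constants that depend only on $a$ and $q$. In particular, on the simplex with gradients and noise measured in the Euclidean norm, it is $\Theta(GR^{-3/2})$ with absolute constants.
\end{cor}

\begin{rmk}
With the other parameters fixed, \eqref{period} and \eqref{dim} allow every period from order $\log n\log\log n$ up to order $n$. Throughout this range, neither the noise level nor the tail index affects the optimal dependence on $R$.
\end{rmk}

\section{Conclusion}

We have determined the optimal dependence on the number of rounds for high-dimensional federated Lipschitz convex optimization in the $\ell_a/\ell_q$ geometries with $1\le a<q<\infty$. The error is of order $R^{-1-1/a+1/q}$, and it is attained with high probability under heavy-tailed noise. For the simplex setting of \cite{yu25}, the order is $R^{-3/2}$. Three questions remain open. We have not optimized the number of local steps in \eqref{period}. We do not have an efficient implementation of Algorithm~\ref{alg}. Finally, the lower bound requires fewer local steps than dimensions, and we do not know whether a much longer period can improve the exponent.

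\end{document}
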